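\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{\bf Two-sided V-cycle estimates for the Riesz-space equation with Galerkin and geometric coarse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multigrid methods are a standard tool for the dense Toeplitz systems produced by the shifted Gr\"unwald discretization of the Riesz equation of order $\alpha\in(1,2)$. For these systems the available theory gives two-grid estimates and, with Galerkin coarse matrices, level independency. We estimate the V-cycle itself, for constant coefficients, $M=2^{\ell+1}-1$ unknowns, linear interpolation, and a fixed positive number of Jacobi steps with a fixed weight in $(0,1)$. With Galerkin coarse matrices, the energy norm of the iteration matrix is bounded away from one, uniformly in $M$ and $\alpha$. With rediscretized coarse matrices, its distance from one has exact order $\alpha-1+1/M$. Both facts follow from a two-sided estimate for a class of hierarchies of Toeplitz M-matrices, which involves only diagonal entries. The convergence bound extends to boxes in any dimension, with different orders and arbitrary positive constant coefficients, provided that only strongly coupled directions are coarsened.
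\end{abstract}

\section{Introduction}

This paper deals with the multigrid solution of the linear systems obtained from a Riesz fractional diffusion equation (RFDE) of order $\alpha\in(1,2)$ by the shifted Gr\"unwald formula \cite{MT}. On a uniform grid with $M$ points the coefficient matrix is dense, symmetric and Toeplitz. It can be applied to a vector in $O(M\log M)$ operations, but its condition number grows like $M^\alpha$ \cite{DMS}. One therefore looks for an optimal method, that is, one whose convergence rate is bounded away from one independently of $M$.

Among preconditioners, optimality is known for the $\tau$ algebra \cite{HLNS}. Multigrid methods for such problems were analyzed at the two-grid level in \cite{PS,MDDM}, and recently in \cite{HZ}. The closest work to ours is that of Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti \cite{ADMST}. Their main result is the level independency of the one-dimensional Galerkin method: for a given $\alpha$, the two-grid bound does not deteriorate on coarser levels. From this they infer the optimality of the W-cycle. Level independency alone does not imply the optimality of the V-cycle \cite{ADS}. They also test the geometric approach, in which the equation is rediscretized on every grid, and find it robust only for $\alpha>1.5$.

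V-cycle estimates exist in neighbouring settings. They cover matrix algebras with polynomial symbols \cite{ADS}, nonlocal models whose horizon is a multiple of the mesh width \cite{CD}, and finite element discretizations of fractional operators of a given order \cite{JX,FHMP}. An additive finite element preconditioner that is robust in the order is given in \cite{BNWX}. For a fixed $\alpha$ one may expect to transfer the finite element estimates to the Galerkin method of \cite{ADMST} by a norm equivalence. However, the equivalence degenerates as $\alpha\to1$, because the normalized Gr\"unwald symbol then tends to that of the Laplacian. Moreover, it does not address the geometric approach. The general theory for non-Galerkin coarse matrices in \cite{BPX,DGTZ} rests on regularity assumptions.

We prove the following, for $M=2^{\ell+1}-1$, linear interpolation, and a fixed positive number of Jacobi steps with a fixed weight in $(0,1)$. Let $\rho$ be the energy norm of the V-cycle iteration matrix.
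\begin{itemize}
\item For a class of Toeplitz hierarchies whose coarse matrices dominate the Galerkin ones, $1-\rho$ has exact order $1/\Theta$. Here $\Theta$ is the largest ratio between the diagonal entry of a matrix of the hierarchy and that of the Galerkin matrix of the same level (Theorem~\ref{th:main}).
\item For the Riesz matrix with the Galerkin approach, $\rho$ is bounded away from one uniformly in $M$ and $\alpha$. With the geometric approach, $1-\rho$ has exact order $\alpha-1+1/M$. The geometric V-cycle is thus optimal for every fixed $\alpha>1$, but not uniformly as $\alpha\to1$ (Theorem~\ref{th:riesz}).
\item The lower bound on $1-\rho$ extends to constant coefficient problems on boxes in any dimension, with a different order in each direction, under a suitable semi-coarsening (Theorem~\ref{th:multi}).
\end{itemize}
One smoothing step suffices, and the lower bounds on $1-\rho$ also hold for the W-cycle. The one-dimensional constants are explicit, but much more pessimistic than the rates observed in practice.

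Section~\ref{sec:prel} introduces the matrices and the class of symbols. Section~\ref{sec:mg} proves the two-sided estimate, and Section~\ref{sec:riesz} applies it to the Riesz matrix. Section~\ref{sec:multi} treats several dimensions and band approximations, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2=v^TAv$. Inequalities between symmetric matrices are meant in the sense of quadratic forms. For a real, even, continuous and $2\pi$-periodic function $f$, let $T_M(f)$ be the Toeplitz matrix of its Fourier coefficients. Then $f\le g$ implies $T_M(f)\le T_M(g)$, and Bessel's inequality gives $T_M(f)^2\le T_M(f^2)$. We denote by $\tau_M(f)$ the symmetric matrix with eigenvectors $(\sin j\theta)_{j=1}^M$ and eigenvalues $f(\theta)$, where $\theta=i\pi/(M+1)$, $1\le i\le M$. The symbol of the Laplacian is $l(x)=2-2\cos x$.

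Consider the equation $-\partial^\alpha u/\partial|x|^\alpha=m$ on an interval, with homogeneous Dirichlet conditions and $1<\alpha\le2$. The shifted Gr\"unwald formula leads to a positive multiple of $T_M(f_\alpha)$ \cite{DMS,ADMST}, where, for $z=e^{\iota x}$ and $x\in[0,\pi]$,
\begin{equation}\label{eq:falpha}
f_\alpha(x)=-2\operatorname{Re}\big(z^{-1}(1-z)^\alpha\big)
=2\Big(2\sin\frac x2\Big)^\alpha\cos\frac{(2-\alpha)(\pi-x)}2 .
\end{equation}
The positive factor does not affect the iterations, and we omit it. We work in a class of symbols that contains $f_\alpha$ and will turn out to be closed under coarsening.

\begin{definition}\label{def:symbol}
Let
\[
f(x)=\sum_{j\ge1}w_j(2-2\cos jx),\qquad w_j\ge0,\qquad W_j=\sum_{i\ge j}w_i,\qquad 0<W_1<\infty .
\]
The symbol $f$ is \emph{admissible} if $5W_2\le4W_1$ and the sequence $(jW_j)_{j\ge2}$ is nonincreasing. Equivalently,
\begin{equation}\label{eq:adm}
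W_1\le5w_1,\qquad W_j\le(j+1)w_j\quad(j\ge2).
\end{equation}
We set $a(f)=2W_1$, which is the diagonal entry of $T_M(f)$, and $b(f)=W_2$. Thus $w_1\le\frac12a(f)$ and $b(f)\le\frac25a(f)$.
\end{definition}

The symbol $f_\alpha$ is admissible. Indeed, with $g_j^{(\alpha)}=(-1)^j\binom\alpha j$, we have $w_1=1+g_2^{(\alpha)}\ge1$ and $W_1=\alpha$. For $j\ge2$,
\[
w_j=g_{j+1}^{(\alpha)}\ge0,\qquad
W_j=-\sum_{i=0}^jg_i^{(\alpha)}=-g_j^{(\alpha-1)}=\frac{j+1}\alpha\,w_j .
\]
Condition \eqref{eq:adm} is preserved by positive linear combinations. It is also preserved when $(w_j)$ is multiplied by a nonzero, nonnegative, nonincreasing sequence. Sums of different orders, and tempered or truncated weights, are therefore admissible too.

\begin{lemma}\label{lem:basic}
Let $f$ be admissible, $a=a(f)$, $b=b(f)$, $A=T_M(f)$ and $L=T_M(l)$. Then
\begin{itemize}
\item[(i)] $\frac a{10}L\le A\le2aI$;
\item[(ii)] $A=w_1L+F$, where $F$ is symmetric and $F^2\le64b^2L$;
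\item[(iii)] $\tau_M(f)\le2A$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) follows from $w_1l\le f\le4W_1$ and \eqref{eq:adm}.

For (ii), let $g=f-w_1l$ and $s=|\sin(x/2)|$. Admissibility gives $\sum_{j\ge2,\,j>t}w_j\le2b/t$ for every $t>0$. Hence, for $s>0$,
\[
0\le g(x)\le4\sum_{j\ge2}w_j\min\{1,j^2s^2\}
=4\int_0^{1/s}2s^2t\sum_{j\ge2,\,j>t}w_j\,dt\le16bs .
\]
So $g^2\le64b^2l$, and $F=T_M(g)$ satisfies $F^2\le T_M(g^2)\le64b^2L$.

For (iii), let $\tilde v$ be the odd, $2(M+1)$-periodic extension of $v\in\R^M$. Testing on the sine vectors shows that
\[
(\tau_M(f)v)_i=av_i-\sum_{j\in\Z,\ j\ne i}w_{|i-j|}\tilde v_j .
\]
The $i$th absolute row sum of $H=\tau_M(f)-A$ is thus at most $\sum_{j\notin\{1,\dots,M\}}w_{|i-j|}$. This is exactly the margin by which the $i$th row of $A$ is diagonally dominant. Therefore $2A-\tau_M(f)=A-H\ge0$.
\end{proof}

A comparison of the type (iii), for the natural $\tau$ approximation of the Gr\"unwald matrix, is proved in \cite{HLNS}.

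\section{Multigrid methods and V-cycle optimality}\label{sec:mg}

Let $M_k=2^{\ell+1-k}-1$ for $0\le k\le\ell$, so that $M_0=M$ and $M_\ell=1$, and let $L_k=T_{M_k}(l)$. Define $P_k\in\R^{M_{k+1}\times M_k}$ by
\[
(P_kv)_i=\tfrac12v_{2i-1}+v_{2i}+\tfrac12v_{2i+1}.
\]
Then $P_k^T$ is linear interpolation, and the row and column sums give $\|P_k\|^2\le2$. Every row of $P_k$ contains the whole stencil, so that, as is well known \cite{FS,CCS},
\begin{equation}\label{eq:G}
\begin{gathered}
P_kT_{M_k}(f)P_k^T=T_{M_{k+1}}(\G f),\\
(\G f)(2x)=2\cos^4(x/2)\,f(x)+2\sin^4(x/2)\,f(\pi-x).
\end{gathered}
\end{equation}
In particular $P_kL_kP_k^T=\frac12L_{k+1}$. The projectors in \cite{ADMST} are scalar multiples of ours and give the same Galerkin iteration.

Given positive definite matrices $A_k$ with constant diagonal $a_k$, the Jacobi iteration matrix is $S_k=I-\omega_ka_k^{-1}A_k$. With $\nu_1$ pre-smoothing and $\nu_2$ post-smoothing steps, the multigrid iteration matrices are $E_\ell=0$ and
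\begin{equation}\label{eq:E}
E_k=S_k^{\nu_2}\big[I-P_k^T(I-E_{k+1}^\gamma)A_{k+1}^{-1}P_kA_k\big]S_k^{\nu_1},\qquad 0\le k<\ell .
\end{equation}
The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. Throughout the paper we assume $\nu:=\max\{\nu_1,\nu_2\}\ge1$.

\begin{definition}\label{def:hier}
The matrices $A_k=T_{M_k}(f_k)$, $0\le k\le\ell$, form an \emph{admissible hierarchy} if every $f_k$ is admissible and, with $a_k=a(f_k)$,
\[
\G f_k\le f_{k+1},\qquad a_{k+1}\le\tfrac32a_k\qquad(0\le k<\ell).
\]
We write $b_k=b(f_k)$ and $\hat a_k=a(\G^kf_0)$, and we call
\[
\Theta=\max_{0\le k\le\ell}a_k/\hat a_k\ \ge1
\]
the \emph{diagonal ratio} of the hierarchy.
\end{definition}

\begin{theorem}\label{th:main}
For every admissible hierarchy and $\omega_k=\omega\in(0,1)$, the V-cycle satisfies
\begin{equation}\label{eq:main}
\frac{\omega(1-\omega)}{1700\,\nu^2\,\Theta}\ \le\ 1-\|E_0\|_{A_0}\ \le\ \frac{1200\,\nu^2}{\Theta}.
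\end{equation}
The left inequality also holds for the W-cycle, and when the recursion is stopped at an earlier level by an exact solve.
\end{theorem}

For fixed $\omega$ and $\nu$, the V-cycle is therefore uniformly contractive on a family of admissible hierarchies if and only if their diagonal ratios are bounded. The proof occupies the rest of this section.

\subsection{Behaviour of the coarse symbols}

\begin{lemma}\label{lem:inv}
If $f$ is admissible, then so is $\G f$, and
\begin{equation}\label{eq:diag}
\tfrac12a(f)+\tfrac32b(f)\le a(\G f)\le\tfrac32a(f).
\end{equation}
\end{lemma}
\begin{proof}
Extend $W_j$ to $j\le0$ by $W_{1-j}=-W_j$. The Fourier coefficients of $f$ are then $c_j=W_{j+1}-W_j$, $j\in\Z$. Those of $\G f$ are
\[
\tfrac14(c_{2j-2}+4c_{2j-1}+6c_{2j}+4c_{2j+1}+c_{2j+2})=W'_{j+1}-W'_j,
\]
where
\[
W'_j=\tfrac14(W_{2j-2}+3W_{2j-1}+3W_{2j}+W_{2j+1}).
\]
Since $W'_0=-W'_1$ and $W'_j\to0$, the symbol $\G f$ has weights $W'_j-W'_{j+1}$ and tails $W'_j$. In particular $a(\G f)=2W_1'=W_1+\frac32W_2+\frac12W_3$. This gives \eqref{eq:diag}, because $W_3\le W_2\le W_1$.

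From $W_1\ge\frac54W_2$ and $W_j\le2W_2/j$ for $j\ge2$, we obtain
\begin{align*}
4(4W_1'-5W_2')&=8W_1+7W_2-11W_3-15W_4-5W_5\\
&\ge\big(17-\tfrac{22}3-\tfrac{15}2-2\big)W_2\ge0 .
\end{align*}
Next, let $V_j=jW_j$. For $j\ge2$,
\[
4jW_j'=\frac j{2j-2}V_{2j-2}+\frac{3j}{2j-1}V_{2j-1}+\frac32V_{2j}+\frac j{2j+1}V_{2j+1}.
\]
Subtract the same identity for $j+1$, and use $V_{i+2}\le V_i$ for $i\ge2$. Since $3j/(2j-1)$ is decreasing,
\[
4jW'_j-4(j+1)W'_{j+1}\ge\frac{V_{2j-2}}{2j(j-1)}-\frac{V_{2j+1}}{(2j+1)(2j+3)}\ge0 .
\]
These inequalities also show that the weights of $\G f$ are nonnegative.
\end{proof}

The number $\hat a_k$ is the energy of a hat function. Let $N=2^k$, and let $\phi=P_0^T\cdots P_{k-1}^Te_1$, where $e_1$ is the first unit vector of level $k$. Then $\phi_i=\max\{0,1-|i-N|/N\}$, and
\begin{equation}\label{eq:hat}
\hat a_k=\phi^TA_0\phi,\qquad \frac{2N}3\le\|\phi\|^2=\frac{2N^2+1}{3N}\le N .
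\end{equation}
The next lemma bounds the contribution of one frequency to all levels together. Both sums telescope, which is why no constant depends on the order of the zero of $f_0$.

\begin{lemma}\label{lem:sums}
Consider an admissible hierarchy. Let $\theta>0$ and $0\le\kappa\le\ell$ satisfy $2^\kappa\theta\le\pi$, and put $s_k=s_k(\theta)=\sin(2^{k-1}\theta)$. Then
\[
\sum_{k=0}^{\kappa}2^{-k}a_ks_k^4\le\frac{5\pi^2}8\,\Theta f_0(\theta),\qquad
\sum_{k=0}^{\kappa-1}2^{-k}b_ks_k^2\le\frac{5\pi^2}{24}\,\Theta f_0(\theta).
\]
\end{lemma}
\begin{proof}
Let $\Lambda_k=2^ka_k$. Integrating $f_{k+1}\ge\G f_k$ and using \eqref{eq:diag} gives
\[
\Lambda_{k+1}\ge\Lambda_k+3\cdot2^kb_k .
\]
Thus $\Lambda_k$ is nondecreasing and $\sum_{k<\kappa}2^kb_k\le\Lambda_\kappa/3$. Moreover,
\[
4^{-k}s_k^4=4^{-k}s_k^2-4^{-k-1}s_{k+1}^2,\qquad 4^{-k}s_k^2\le\theta^2/4 .
\]
The two sums are therefore at most $\Lambda_\kappa\theta^2/4$ and $\Lambda_\kappa\theta^2/12$, respectively. With $N=2^\kappa$ we have $\Lambda_\kappa\le\Theta N\hat a_\kappa$, so it remains to prove
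\begin{equation}\label{eq:key}
N\hat a_\kappa\theta^2\le\tfrac52\pi^2f_0(\theta).
\end{equation}
Let $w_j$ and $W_j$ belong to $f_0$, and extend the hat function $\phi$ of level $\kappa$ by zero. Then $\hat a_\kappa=\sum_jw_j\sum_{i\in\Z}(\phi_{i+j}-\phi_i)^2$. The inner sum equals $2/N$ for $j=1$, so it is at most $2j^2/N$ by the triangle inequality. It is also at most $2\|\phi\|^2\le2N$, because $\phi\ge0$. By \eqref{eq:adm},
\[
N\hat a_\kappa\le2\sum_{j\ge1}w_j\min\{j,N\}^2=2\sum_{j=1}^N(2j-1)W_j\le10\sum_{j=1}^Nj^2w_j .
\]
For $j\le N$ we have $\sin(j\theta/2)\ge j\theta/\pi$. Hence $f_0(\theta)\ge4\pi^{-2}\theta^2\sum_{j\le N}j^2w_j$, and \eqref{eq:key} follows.
\end{proof}

\subsection{Smoothing property}

We now add up the Ruge--St\"uben smoothing property \cite{RS} over the levels. The argument is a variant of the regularity-free analysis in \cite{BPWX,XZ}, with the Galerkin identity replaced by the inequality used in \cite{BPX}. We state it for general matrices, since it is needed again in Section~\ref{sec:multi}.

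\begin{lemma}\label{lem:abs}
Let $A_0,\dots,A_\ell$ be symmetric positive definite matrices with constant diagonals $a_k$, and let $P_k$ be any matrices with $P_kA_kP_k^T\le A_{k+1}$. Assume that
\begin{equation}\label{eq:sigma}
\omega_k\big(2-\omega_k\|A_k\|/a_k\big)\ge\sigma>0\qquad(0\le k\le\ell).
\end{equation}
Then $\|E_k\|_{A_k}\le1$ for all $k$ and $\gamma\in\{1,2\}$. Suppose also that for every $u$ there are vectors $u_0=u,u_1,\dots,u_\ell$ such that, with $z_k=P_k^Tu_{k+1}$ for $k<\ell$ and $z_\ell=0$,
\begin{equation}\label{eq:dec}
\sum_{k=0}^\ell a_k\|u_k-z_k\|^2\le C_1^2\|u\|_{A_0}^2,\qquad
\sum_{k=0}^\ell a_k^{-1}\|A_kz_k\|^2\le C_2^2\|u\|_{A_0}^2 .
\end{equation}
Then, with $\bar\omega=\max_k\omega_k<2$,
\[
\|E_0\|_{A_0}^2\le1-\frac\sigma{(C_1+\nu\bar\omega C_2)^2}.
\]
The bound remains true if the recursion is stopped earlier by an exact solve.
\end{lemma}
\begin{proof}
Since $\|A_k\|\ge a_k$, condition \eqref{eq:sigma} gives $0<\omega_k<2$ and $\|S_k\|\le1$. The matrix $S_k$ is symmetric and commutes with $A_k$. Expanding the square yields
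\begin{equation}\label{eq:smooth}
\|S_ke\|_{A_k}^2\le\|e\|_{A_k}^2-\sigma a_k^{-1}\|A_ke\|^2 .
\end{equation}
By induction in \eqref{eq:E}, exchanging $\nu_1$ and $\nu_2$ replaces $E_k$ by its adjoint in the $A_k$ inner product. We may thus assume $\nu_1=\nu$.

For a vector $e$ of level $k$, set $r_k=A_ke$ and $r_{j+1}=P_jS_j^\nu r_j$ for $k\le j<\ell$. We claim that
\begin{equation}\label{eq:decrease}
\|E_ke\|_{A_k}^2\le\|e\|_{A_k}^2-\sigma\sum_{j=k}^\ell a_j^{-1}\|r_j\|^2 .
\end{equation}
For $k=\ell$ this follows from \eqref{eq:smooth}. Assume it at level $k+1$, and put
\[
x=S_k^\nu e,\qquad y=A_{k+1}^{-1}P_kA_kx=A_{k+1}^{-1}r_{k+1},\qquad v=(I-E_{k+1}^\gamma)y .
\]
Then
\begin{align*}
\|E_ke\|_{A_k}^2\le\|x-P_k^Tv\|_{A_k}^2
&\le\|x\|_{A_k}^2-2v^TA_{k+1}y+\|v\|_{A_{k+1}}^2\\
&=\|x\|_{A_k}^2-\|y\|_{A_{k+1}}^2+\|E_{k+1}^\gamma y\|_{A_{k+1}}^2 .
\end{align*}
Here $\|x\|_{A_k}\le\|S_ke\|_{A_k}$ and $\|E_{k+1}^\gamma y\|_{A_{k+1}}\le\|E_{k+1}y\|_{A_{k+1}}$. So \eqref{eq:smooth} and the induction hypothesis give \eqref{eq:decrease}. In particular, the right side of \eqref{eq:decrease} is nonnegative on every level. The induction can therefore also be started from an exact solve on any level.

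Now take $k=0$ and apply \eqref{eq:dec} to $u=e$. Since $r_{k+1}^Tu_{k+1}=r_k^TS_k^\nu z_k$,
\[
\|e\|_{A_0}^2=r_0^Tu_0=\sum_{k=0}^\ell r_k^T(u_k-S_k^\nu z_k).
\]
We have $\|u_k-S_k^\nu z_k\|\le\|u_k-z_k\|+\nu\bar\omega a_k^{-1}\|A_kz_k\|$. The Cauchy--Schwarz inequality then gives
\[
\|e\|_{A_0}\le(C_1+\nu\bar\omega C_2)\Big(\sum_{k=0}^\ell a_k^{-1}\|r_k\|^2\Big)^{1/2}.
\]
Inserting this in \eqref{eq:decrease} completes the proof.
\end{proof}

For an admissible hierarchy and $\omega_k=\omega\in(0,1)$, Lemma~\ref{lem:basic}(i) gives \eqref{eq:sigma} with $\sigma=2\omega(1-\omega)$.

\subsection{Approximation property and V-cycle convergence}\label{ssec:approx}

We verify \eqref{eq:dec} by truncating sine expansions. The sine vectors do not diagonalize $A_k$, but Lemma~\ref{lem:basic}(ii) reduces the estimates to $L_k$, which they do diagonalize.

Let $\Xi_k=\{i\pi/(M+1):1\le i\le M_k\}$ and $\Xi_{\ell+1}=\emptyset$. The vectors
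\[
\psi_\theta^k=\sqrt{\frac2{M+1}}\,\big(\sin(j2^k\theta)\big)_{j=1}^{M_k},\qquad\theta\in\Xi_k,
\]
form an orthogonal basis, with $\|\psi_\theta^k\|^2=2^{-k}$ and $L_k\psi_\theta^k=4s_k^2\psi_\theta^k$. Note that $s_k^2\ge\frac12$ on $\Xi_k\setminus\Xi_{k+1}$. For $\theta\in\Xi_{k+1}$, a comparison of even and odd entries gives the classical identity
\[
P_k^T\psi_\theta^{k+1}=(1-s_k^2)\psi_\theta^k-s_k^2\psi_{\theta'}^k,\qquad
\theta'=2^{-k}\pi-\theta\in\Xi_k\setminus\Xi_{k+1},
\]
where $s_k=s_k(\theta)$ and $s_k(\theta')^2=1-s_k^2$.

Let $\Pi_k$ be the linear map that sends $\psi_\theta^k$ to $P_k^T\psi_\theta^{k+1}$ if $\theta\in\Xi_{k+1}$, and to zero otherwise. The pairs $\{\theta,\theta'\}$ are disjoint, so $\|\Pi_k\|\le1$. For $v=\sum_{\Xi_k}v_\theta\psi_\theta^k$ we have
\[
v-\Pi_kv=\sum_{\Xi_{k+1}}v_\theta s_k^2(\psi_\theta^k+\psi_{\theta'}^k)+\sum_{\Xi_k\setminus\Xi_{k+1}}v_\theta\psi_\theta^k .
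\]
By orthogonality,
\begin{align}
2^k\|v-\Pi_kv\|^2&\le3\sum_{\Xi_{k+1}}s_k^4v_\theta^2+2\sum_{\Xi_k\setminus\Xi_{k+1}}v_\theta^2\le8\sum_{\Xi_k}s_k^4v_\theta^2,\label{eq:one}\\
2^k\|L_k\Pi_kv\|^2&=32\sum_{\Xi_{k+1}}s_k^4(1-s_k^2)^2v_\theta^2\le32\sum_{\Xi_{k+1}}s_k^4v_\theta^2,\label{eq:two}\\
2^k\|\Pi_kv\|_{L_k}^2&=4\sum_{\Xi_{k+1}}s_k^2(1-s_k^2)v_\theta^2\le4\sum_{\Xi_{k+1}}s_k^2v_\theta^2.\label{eq:three}
\end{align}

\begin{proof}[Proof of the left inequality in Theorem~\ref{th:main}]
Given $u=\sum_{\Xi_0}c_\theta\psi_\theta^0$, take $u_k=\sum_{\Xi_k}c_\theta\psi_\theta^k$. Then $z_k=\Pi_ku_k$. By Lemma~\ref{lem:basic}(iii),
\[
\sum_{\Xi_0}f_0(\theta)c_\theta^2=u^T\tau_M(f_0)u\le2\|u\|_{A_0}^2 .
\]
Write $A_k=w_{1,k}L_k+F_k$ as in Lemma~\ref{lem:basic}(ii), and recall that $w_{1,k}\le a_k/2$ and $b_k\le2a_k/5$. We apply \eqref{eq:one}--\eqref{eq:three} and exchange the order of summation. For each $\theta$ we then use Lemma~\ref{lem:sums}, with $\kappa$ the last level such that $\theta\in\Xi_\kappa$. This gives
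\begin{align*}
\sum_ka_k\|u_k-z_k\|^2&\le8\sum_k\sum_{\Xi_k}2^{-k}a_ks_k^4c_\theta^2\le10\pi^2\,\Theta\|u\|_{A_0}^2,\\
\sum_ka_k^{-1}\|w_{1,k}L_kz_k\|^2&\le8\sum_k\sum_{\Xi_{k+1}}2^{-k}a_ks_k^4c_\theta^2\le10\pi^2\,\Theta\|u\|_{A_0}^2,\\
\sum_ka_k^{-1}\|F_kz_k\|^2&\le\frac{512}5\sum_k\sum_{\Xi_{k+1}}2^{-k}b_ks_k^2c_\theta^2\le\frac{128\pi^2}3\,\Theta\|u\|_{A_0}^2 .
\end{align*}
Since $10\pi^2<10^2$ and $128\pi^2/3<21^2$, condition \eqref{eq:dec} holds with $C_1=10\sqrt\Theta$ and $C_2=31\sqrt\Theta$. Lemma~\ref{lem:abs} yields, for all the cycles in the statement,
\[
1-\|E_0\|_{A_0}\ge\frac{1-\|E_0\|_{A_0}^2}2\ge\frac{\omega(1-\omega)}{41^2\nu^2\Theta}.\qedhere
\]
\end{proof}

\subsection{Sharpness}

We test the V-cycle on a residual that is a hat function next to the boundary.

\begin{proof}[Proof of the right inequality in Theorem~\ref{th:main}]
Choose $m$ with $a_m=\Theta\hat a_m$. Let $N=2^m$, and let $\phi$ be the hat function of level $m$ from \eqref{eq:hat}. The matrices $B_k=(I-E_k)A_k^{-1}$ satisfy
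\[
B_k=R_k+S_k^{\nu_2}P_k^TB_{k+1}P_kS_k^{\nu_1},\qquad R_k=(I-S_k^{\nu_1+\nu_2})A_k^{-1},
\]
and $\|R_k\|\le2\nu/a_k$. For $i=1,2$ put $r_0^{(i)}=\phi$ and $r_{k+1}^{(i)}=P_kS_k^{\nu_i}r_k^{(i)}$. Then $\|r_k^{(i)}\|^2\le2^kN$ and
\begin{equation}\label{eq:B}
\phi^TB_0\phi=\sum_{k<m}(r_k^{(2)})^TR_kr_k^{(1)}+(r_m^{(2)})^TB_mr_m^{(1)} .
\end{equation}
As $a_m\le(3/2)^{m-k}a_k$, the sum over $k<m$ is at most
\[
\frac{2\nu N^2}{a_m}\sum_{j\ge1}\Big(\frac34\Big)^j=\frac{6\nu N^2}{a_m}.
\]

For the last term we use the norms $|r|_k=\|L_k^{-1/2}r\|$. The identity $P_kL_kP_k^T=\frac12L_{k+1}$ gives $|P_kr|_{k+1}\le2^{-1/2}|r|_k$ by duality. The matrix $I-\omega w_{1,k}a_k^{-1}L_k$ commutes with $L_k$ and has its spectrum in $[-1,1]$. Also, $\|L_k^{-1/2}F_k\|\le8b_k\le4a_k$ by Lemma~\ref{lem:basic}(ii). Hence $|S_kr|_k\le|r|_k+4\|r\|$, and therefore
\[
2^{(k+1)/2}|r_{k+1}^{(i)}|_{k+1}\le2^{k/2}|r_k^{(i)}|_k+4\nu\,2^k\sqrt N .
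\]
Every $v\in\R^M$ satisfies $|v_j|\le\sqrt j\,\|v\|_{L_0}$. So, again by duality,
\[
|\phi|_0\le\sum_j\phi_j\sqrt j\le\Big(\sum_j\phi_j\Big)^{1/2}\Big(\sum_jj\phi_j\Big)^{1/2}=N^{3/2}.
\]
Summing the recursion over $k<m$ gives $|r_m^{(i)}|_m\le5\nu N$. Since $\|I-E_m\|_{A_m}\le2$ and $A_m\ge a_mL_m/10$, the last term of \eqref{eq:B} is at most
\[
2\,\|r_m^{(2)}\|_{A_m^{-1}}\|r_m^{(1)}\|_{A_m^{-1}}\le\frac{500\,\nu^2N^2}{a_m}.
\]
Thus $\phi^TB_0\phi\le506\,\nu^2N^2/a_m$.

Finally, let $e=A_0^{-1}\phi$. By the Cauchy--Schwarz inequality and \eqref{eq:hat}, we have $\|e\|_{A_0}^2\ge\|\phi\|^4/\hat a_m\ge4N^2/(9\hat a_m)$. Consequently,
\[
\|E_0\|_{A_0}\ge\frac{e^TA_0E_0e}{\|e\|_{A_0}^2}=1-\frac{\phi^TB_0\phi}{\|e\|_{A_0}^2}\ge1-\frac{1200\,\nu^2}\Theta.\qedhere
\]
\end{proof}

\section{Galerkin and geometric approaches}\label{sec:riesz}

We return to $A_0=T_M(f_\alpha)$. In the Galerkin approach, the symbol of level $k$ is $\G^kf_\alpha$. In the geometric approach, one rediscretizes with mesh width $2^kh$, restricts by full weighting $\frac12P_k$, and interpolates by $P_k^T$. Moving the factor $\frac12$ into the coarse matrices gives the iteration \eqref{eq:E} with symbol $2^{k(1-\alpha)}f_\alpha$ on level $k$.

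\begin{theorem}\label{th:riesz}
Let $1<\alpha\le2$, $M=2^{\ell+1}-1$ and $\omega_k=\omega\in(0,1)$.
\begin{itemize}
\item[(i)] The Galerkin hierarchy is admissible with $\Theta=1$. Its V-cycle and W-cycle satisfy
\[
\|E_0\|_{A_0}\le1-\frac{\omega(1-\omega)}{1700\,\nu^2}.
\]
\item[(ii)] The geometric hierarchy is admissible, and
\begin{equation}\label{eq:theta}
\tfrac16\big(\alpha-1+2^{-\ell}\big)\le\Theta^{-1}\le4\big(\alpha-1+2^{-\ell}\big).
\end{equation}
Hence, with $c,C>0$ depending only on $\omega$ and $\nu$, its V-cycle satisfies
\[
c\Big(\alpha-1+\frac1M\Big)\le1-\|E_0\|_{A_0}\le C\Big(\alpha-1+\frac1M\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Item (i) follows from Lemma~\ref{lem:inv} and Theorem~\ref{th:main}.

In (ii) the diagonals decrease, so admissibility only requires $\G f_\alpha\le2^{1-\alpha}f_\alpha$. Both sides vanish at zero, and it suffices to compare them at $4t$ for $0<t\le\pi/4$. Put $\beta=2-\alpha\in[0,1)$ and $y=\pi/2-2t$. By \eqref{eq:falpha} and \eqref{eq:G}, after division by $2^{2+\alpha}(\sin t\cos t)^\alpha$, the inequality becomes
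\[
(\cos t)^{2+\beta}\cos\big(\beta(\tfrac\pi2-t)\big)+(\sin t)^{2+\beta}\cos(\beta t)\le\cos(\beta y).
\]
The first term is at most $\cos^2t\,\cos(\beta y)$, since the cosine decreases on $[0,\pi/2]$. The concavity of $\log\cos$ gives
\[
\cos(\beta y)\ge(\cos y)^\beta=(\sin2t)^\beta\ge(\sin t)^\beta .
\]
So the second term is at most $\sin^2t\,\cos(\beta y)$, and the inequality follows.

To prove \eqref{eq:theta}, let $N=2^k$ and $\varepsilon=\alpha-1$. The coefficient of $z^{n-1}$ in $(1-z)^{\alpha-4}$ is
\[
Q(n)=\prod_{j=1}^{n-1}\frac{j+2-\varepsilon}j .
\]
On the unit circle, the hat function of level $k$ satisfies
\[
\Big|\sum_j\phi_jz^j\Big|^2=N^{-2}z^{2-2N}\Big(\frac{1-z^N}{1-z}\Big)^4 .
\]
By \eqref{eq:falpha} and \eqref{eq:hat}, $\hat a_k$ is thus $-2N^{-2}$ times the coefficient of $z^{2N-1}$ in $(1-z^N)^4(1-z)^{\alpha-4}$. That is, $\hat a_k=2N^{-2}\big(4Q(N)-Q(2N)\big)$. Since $a_k=2\alpha N^{-\varepsilon}$,
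\begin{equation}\label{eq:ratio}
\frac{\hat a_k}{a_k}=\frac{Q(N)}{\alpha N^{2-\varepsilon}}\,X,\qquad X=4-\frac{Q(2N)}{Q(N)} .
\end{equation}
The weighted arithmetic--geometric mean inequality and Bernoulli's inequality give
\[
\Big(\frac{j+1}j\Big)^\varepsilon\Big(\frac{j+2}j\Big)^{1-\varepsilon}\le\frac{j+2-\varepsilon}j\le\Big(\frac{j+1}j\Big)^{2-\varepsilon}.
\]
Multiplying over $j<N$, we get $\frac12N^{2-\varepsilon}\le Q(N)\le N^{2-\varepsilon}$. The factor of $X$ in \eqref{eq:ratio} therefore lies in $[\frac14,1]$.

Next, $\prod_{j=N}^{2N-1}(j+2)/j=4-2/(N+1)$, so that
\[
X=\frac2{N+1}+\Big(4-\frac2{N+1}\Big)(1-Y),\qquad Y=\prod_{j=N+2}^{2N+1}\Big(1-\frac\varepsilon j\Big).
\]
The sum of $1/j$ over this range lies in $[\frac13,1]$. Thus $1-\varepsilon\le Y\le e^{-\varepsilon/3}\le1-\varepsilon/4$, and $1/N+3\varepsilon/4\le X\le2/N+4\varepsilon$. We conclude that
\[
\tfrac16(\varepsilon+2^{-k})\le\hat a_k/a_k\le4(\varepsilon+2^{-k}).
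\]
Taking the minimum over $0\le k\le\ell$ gives \eqref{eq:theta}. The last assertion follows from Theorem~\ref{th:main} and $2^{-\ell}=2/(M+1)$.
\end{proof}

\begin{remark}
The weight $\omega^\star=2^{2-\alpha}\alpha/3$ proposed in \cite{ADMST} lies in $[2/3,0.71]$, so $\omega^\star(1-\omega^\star)>1/5$. Theorem~\ref{th:riesz} therefore covers this choice, with constants independent of $\alpha$. Level independency follows as well: every Galerkin symbol is admissible, so Theorem~\ref{th:main} bounds the two-grid method started at any level.
\end{remark}

\begin{remark}
For the geometric hierarchy, \eqref{eq:ratio} gives
\[
\lim_{k\to\infty}\frac{a_k}{\hat a_k}=\frac{\alpha\,\Gamma(4-\alpha)}{4-2^{3-\alpha}},
\]
which is about $3.9$, $1.7$ and $1.2$ for $\alpha=1.2$, $1.5$ and $1.8$. For these orders, with $M+1=2^{10}$ and $\nu_1=\nu_2=1$, \cite[Table~1]{ADMST} reports $42$, $20$ and $14$ geometric V-cycles, against $11$, $10$ and $12$ Galerkin V-cycles. The ratios are $3.8$, $2.0$ and $1.2$. This agreement is only an observation, and it is much closer than our constants guarantee.
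\end{remark}

\section{Multidimensional problems and band approximation}\label{sec:multi}

A constant coefficient RFDE on a box in $\R^d$, with order $\alpha_i$ in direction $i$, leads to
\begin{equation}\label{eq:kron}
A_0=\sum_{i=1}^dI\otimes\dots\otimes A_{i,0}\otimes\dots\otimes I .
\end{equation}
Here $A_{i,0}$ is generated by a positive multiple of $f_{\alpha_i}$, which absorbs the coefficient and the mesh width. Full coarsening is observed to lose robustness when the orders differ \cite{ADMST}, and semi-coarsening was proposed for this situation in \cite{DKMT}. We give a rule under which the V-cycle converges uniformly in the anisotropy.

For each direction $i$, take an admissible hierarchy $A_{i,m}$, $0\le m\le\ell_i$, of sizes $2^{\ell_i+1-m}-1$. We allow $\ell_i=0$. Its quantities are denoted by $f_{i,m}$, $a_{i,m}$, $b_{i,m}$, $P_{i,m}$ and $\Theta_i$. The identity factors in \eqref{eq:kron} are coarsened in one of two ways:
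\[
J_{i,0}=I,\ \ J_{i,m+1}=P_{i,m}J_{i,m}P_{i,m}^T\ \ \text{(Galerkin)},\qquad
J_{i,m}=2^mI\ \ \text{(geometric)}.
\]
In both cases $0<J_{i,m}\le2^mI$ and $P_{i,m}J_{i,m}P_{i,m}^T\le J_{i,m+1}$. By \eqref{eq:hat}, the diagonal of $J_{i,m}$ is a constant not smaller than $\frac23\,2^m$.

A \emph{coarsening sequence} consists of multi-indices $m(0)=0,\dots,m(\ell)=(\ell_1,\dots,\ell_d)$, where $m(k+1)$ is obtained from $m(k)$ by adding one in a nonempty set $\mathcal I_k$ of directions. Let $P_k$ be the tensor product of $P_{i,m_i(k)}$ for $i\in\mathcal I_k$ and of the identity in the other directions. Set
\[
A_k=\sum_{i=1}^dJ_{1,m_1(k)}\otimes\dots\otimes A_{i,m_i(k)}\otimes\dots\otimes J_{d,m_d(k)} .
\]
Then $P_kA_kP_k^T\le A_{k+1}$, and $A_k$ has a constant diagonal $a_k$. The Galerkin choice in all factors gives the Galerkin method, and the geometric choice gives rediscretization with full weighting.

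\begin{definition}
Fix $\vartheta\in(0,1]$, and let $q_{i,m}=2^{-m}a_{i,m}$ and $q(k)=\max_iq_{i,m_i(k)}$. Direction $i$ is \emph{strong} at level $k$ if $q_{i,m_i(k)}\ge\vartheta q(k)$. Let $k_*\le\ell$ be the first level at which some strong direction has only one grid point. The coarsening sequence is \emph{$\vartheta$-balanced} if, for all $k<k_*$, every direction in $\mathcal I_k$ is strong.
\end{definition}

A balanced sequence always exists: coarsen all strong directions until level $k_*$, and continue arbitrarily. If the $d$ hierarchies coincide, then full coarsening is $1$-balanced.

\begin{theorem}\label{th:multi}
Let the one-dimensional hierarchies be admissible, let the coarsening sequence be $\vartheta$-balanced, and let the Jacobi weights satisfy \eqref{eq:sigma}. There is $c>0$, depending only on $d$ and $\vartheta$, such that the V-cycle and the W-cycle satisfy
\[
\|E_0\|_{A_0}^2\le1-\frac{c\,\sigma}{\nu^2\max_i\Theta_i}.
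\]
For the RFDE with orders $\alpha_i\in(1,2]$ and arbitrary positive constant coefficients, $\max_i\Theta_i=1$ in the Galerkin approach, and $\max_i\Theta_i\le6/(\min_i\alpha_i-1)$ in the geometric approach.
\end{theorem}
\begin{proof}
We write $\lesssim$ for inequalities up to a factor depending only on $d$ and $\vartheta$. At level $k$ we abbreviate $m=m(k)$ and $|m|=\sum_im_i$. The bounds on $J_{i,m}$ give
\begin{equation}\label{eq:ak}
(2/3)^{d-1}\,2^{|m|}q(k)\le a_k\le d\,2^{|m|}q(k).
\end{equation}
Let $\Xi_k$ be the Cartesian product of the one-dimensional frequency sets of levels $m_i$. For $\theta\in\Xi_k$, let $\psi_\theta^k$ be the tensor product of the corresponding sine vectors, so that $\|\psi_\theta^k\|^2=2^{-|m|}$. Given $u=\sum_{\Xi_0}c_\theta\psi_\theta^0$, take
\[
u_k=\sum_{\Xi_k}c_\theta\psi_\theta^k\quad(k\le k_*),\qquad u_k=0\quad(k>k_*).
\]
Define
\[
h_{i,n}(\theta_i)=2^{-n}\big(a_{i,n}s_n(\theta_i)^4+b_{i,n}s_n(\theta_i)^2\big).
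\]
Let $\kappa_i$ be the last one-dimensional level whose frequency set contains $\theta_i$. For $n=\kappa_i$ we have $s_n^2\ge\frac12$, and so $b_{i,n}s_n^2\le a_{i,n}s_n^4$. Lemma~\ref{lem:sums} therefore gives
\begin{equation}\label{eq:hsum}
\sum_{n=0}^{\kappa_i}h_{i,n}(\theta_i)\lesssim\Theta_if_{i,0}(\theta_i).
\end{equation}

We first show that, for $k\le k_*$,
\begin{equation}\label{eq:level}
a_k\|u_k-z_k\|^2+a_k^{-1}\|A_kz_k\|^2\lesssim\sum_{\Xi_k}c_\theta^2\sum_{i=1}^d\frac{q_{i,m_i}}{q(k)}\,h_{i,m_i}(\theta_i).
\end{equation}
Observe that every strong direction satisfies
\begin{equation}\label{eq:strong}
q(k)\,s_{m_i}(\theta_i)^4\le\vartheta^{-2}\,\frac{q_{i,m_i}}{q(k)}\,h_{i,m_i}(\theta_i).
\end{equation}
If $k=k_*$, then $z_k=0$ and $a_k\|u_k\|^2\le d\,q(k)\sum_{\Xi_k}c_\theta^2$. In a strong direction with one grid point, $s_{m_i}^2=\frac12$. So \eqref{eq:strong} gives \eqref{eq:level}.

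If $k<k_*$, then $z_k=\Pi^{(1)}\cdots\Pi^{(d)}u_k$. Here $\Pi^{(i)}$ acts only in direction $i$, as the map $\Pi_{m_i}$ of Section~\ref{ssec:approx} if $i\in\mathcal I_k$, and as the identity otherwise. These maps commute and have norm at most one. Hence $\|u_k-z_k\|\le\sum_{i\in\mathcal I_k}\|u_k-\Pi^{(i)}u_k\|$. Using \eqref{eq:one} in direction $i$, orthogonality in the other directions, and \eqref{eq:ak}, we obtain
\[
a_k\|u_k-z_k\|^2\lesssim q(k)\sum_{\Xi_k}c_\theta^2\sum_{i\in\mathcal I_k}s_{m_i}(\theta_i)^4 .
\]
By \eqref{eq:strong}, this bounds the first term in \eqref{eq:level}.

For the second term, note that the bounds \eqref{eq:two} and \eqref{eq:three} also hold for the identity map, if the sums run over all frequencies of the level. Let $A_{i,m_i}$ act only in direction $i$. Lemma~\ref{lem:basic}(ii) then gives, whether or not $i\in\mathcal I_k$,
\[
\|A_{i,m_i}\Pi^{(i)}u_k\|^2\lesssim2^{-|m|}\,4^{m_i}q_{i,m_i}\sum_{\Xi_k}c_\theta^2\,h_{i,m_i}(\theta_i).
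\]
In the $i$th summand of $A_kz_k$, the remaining factors $J_{j,m_j}\Pi^{(j)}$, $j\ne i$, have total norm at most $2^{|m|-m_i}$. Summing over $i$ and using \eqref{eq:ak} completes the proof of \eqref{eq:level}.

A direction may keep the same grid for many levels, so we also need the bound
\begin{equation}\label{eq:count}
\sum_{k\le k_*:\ m_i(k)=n}\frac{q_{i,n}}{q(k)}\le1+\frac{4d}\vartheta\qquad\text{for all }i,n .
\end{equation}
The level $k_*$ contributes at most one. For each other level $k$ in the sum, choose $j\in\mathcal I_k$. Different levels give different pairs $(j,m_j(k))$, and
\[
q(k)\ge q_{j,m_j(k)}\ge\vartheta q(k)\ge\vartheta q_{i,n}.
\]
By Definition~\ref{def:hier}, $q_{j,p+1}\le\frac34q_{j,p}$. For fixed $j$, the sum of $1/q_{j,p}$ over all $p$ with $q_{j,p}\ge\vartheta q_{i,n}$ is thus at most $4/(\vartheta q_{i,n})$. Summing over $j$ proves \eqref{eq:count}.

Now sum \eqref{eq:level} over $k$, and apply \eqref{eq:count}, \eqref{eq:hsum}, and Lemma~\ref{lem:basic}(iii) in each direction. With $\Theta=\max_i\Theta_i$, we find
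\[
\sum_k\big(a_k\|u_k-z_k\|^2+a_k^{-1}\|A_kz_k\|^2\big)
\lesssim\Theta\sum_{\Xi_0}c_\theta^2\sum_{i=1}^df_{i,0}(\theta_i)\le2\Theta\|u\|_{A_0}^2 .
\]
Lemma~\ref{lem:abs} gives the estimate. The assertions on $\Theta_i$ follow from Theorem~\ref{th:riesz}, because a diagonal ratio does not change when the whole hierarchy is multiplied by a positive constant.
\end{proof}

We always have $\|A_k\|\le2(3/2)^{d-1}a_k$, so \eqref{eq:sigma} holds with $\omega_k=\sigma=\frac12(2/3)^{d-1}$. In the geometric approach $\|A_k\|\le2a_k$, and any fixed weight in $(0,1)$ can be used. All the matrices $A_k$ are multilevel Toeplitz, and their sizes at least halve from one level to the next. For fixed $d$ and $\nu$, a V-cycle on $n$ unknowns therefore costs $O(n\log n)$ operations.

\begin{remark}
A term $\mu I$ with $\mu>0$ is an additional direction with one grid point and symbol $\frac\mu2l$. Theorem~\ref{th:multi} thus covers the matrices of implicit time steps, uniformly in the step size. In one space dimension, the usual coarsening is then $1$-balanced, and $\|A_k\|\le2a_k$.

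This applies to the band approximation in \cite[Section~4]{ADMST}, which keeps the diagonal $2\alpha$ and the weights $w_1,\dots,w_{s-1}$, where $s\ge2$. That matrix is the sum of $2W_sI$ and a Toeplitz matrix with an admissible symbol. For fixed $\omega\in(0,1)$ and $\nu$, the Galerkin V-cycle for the band system therefore contracts uniformly in $M$, $\alpha$ and $s$. This says nothing about the quality of the band matrix as a preconditioner for $T_M(f_\alpha)$.
\end{remark}

\section{Conclusions}\label{sec:end}

For admissible Toeplitz hierarchies, the diagonal entries determine how far the V-cycle contraction factor is from one, up to constants that depend only on the smoothing parameters. For the one-dimensional Riesz matrix, this strengthens level independency to a Galerkin V-cycle bound that is uniform in the size and in the order. It also shows that the geometric V-cycle is optimal for every fixed $\alpha\in(1,2]$, and identifies its deterioration as $\alpha\to1$. The convergence bound extends to boxes under balanced coarsening. Our proofs use constant coefficients and dyadic tensor grids, so the nonsymmetric variable coefficient problems tested in \cite{ADMST} remain to be analyzed.

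\end{document}
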